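# Kendall's tau and Spearman's rho relative to their attainable bounds: a sharp square-root inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** For tied data, Kendall's tau and Spearman's rho can be read as fractions of the bounds that the margins permit. Let $x$ and $y$, respectively, be the amounts by which these fractions fall short of one. For continuous margins, Daniels' inequality gives $y\le 3x/2$. We show that no linear inequality holds uniformly over zero-inflated count data, and that $y\le\sqrt{x/6}+6x$ for all non-degenerate margins, where the constant $1/6$ is optimal. For $x$ below an absolute threshold, which we do not compute, we determine the largest possible $y$ exactly. It is attained by zero-inflated continuous variables with half of their mass at zero, and approached by zero-inflated Poisson variables.

## 1. Introduction

Kendall's tau ($\tau$) and Spearman's rho ($\rho_S$) are often reported together, so it is useful to know how far they can disagree. For continuous variables, the classical answers are the inequalities of Daniels (1950) and Durbin and Stuart (1951). Schreyer et al. (2017) found the exact set of possible pairs $(\tau,\rho_S)$, and the corresponding sets are now known for all pairs of the five classical concordance measures (see Ansari et al., 2026). With ties, the two coefficients no longer reach $\pm1$, and their ranges depend on the margins (Denuit and Lambert, 2005; Nešlehová, 2007; Mesfioui et al., 2022). A natural remedy is to divide each coefficient by its attainable bound. See Genest and Nešlehová (2007) and Fissler and Pohle (2023) for normalizations of this kind.

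The remedy matters especially for zero-inflated data, where the ranges can be very short. Bounds for zero-inflated continuous variables were obtained by Denuit and Mesfioui (2017) and Arends et al. (2025b). For zero-inflated counts, Perrone et al. (2023) treated $\tau$ and Arends et al. (2025a) treated $\rho_S$. The latter authors judge the strength of association relative to the bounds. They also propose to extend the continuous relationship between $\tau$ and $\rho_S$ to zero-inflated data, a question first considered by Arends and Perrone (2025).

In this paper, we ask how much of that relationship survives when each coefficient is read relative to its own bound. Daniels' inequality does not survive, even with a larger constant. We replace it by a square-root inequality that holds for all non-degenerate margins and has an optimal leading constant. Sufficiently close to the bounds, we find the exact extremal curve. The margins may have any number of atoms in any positions, yet the worst case is attained by zero-inflated variables with 50% zeros. We are not aware of an earlier sharp inequality between the two rescaled coefficients for general margins.

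Section 2 fixes the notation. Section 3 states the results, Section 4 illustrates them, and Section 5 lists what remains open. The proofs are in the supplementary material.

## 2. Background and notation

Let $(X_k,Y_k)$, $k=1,2,3$, be independent copies of a pair $(X,Y)$ in which neither variable is constant. We use the definitions
$$
\tau=E[\operatorname{sgn}(X_1-X_2)\operatorname{sgn}(Y_1-Y_2)],\qquad
\rho_S=3E[\operatorname{sgn}(X_1-X_2)\operatorname{sgn}(Y_1-Y_3)].
$$
Equivalently, $\rho_S$ is 12 times the covariance of the mid-ranks, where the mid-rank of a value $t$ of $X$ is $P(X<t)+\frac12P(X=t)$. For non-negative variables, $p_1=P(X=0)$ and $p_2=P(Y=0)$ denote the total masses at zero.

For fixed margins, the comonotone pair attains the upper bounds $\tau^{\max},\rho_S^{\max}>0$, and the countermonotone pair attains the lower bounds $\tau^{\min},\rho_S^{\min}<0$ (Tchen, 1980; Mesfioui and Tajar, 2005). We study the *relative deficits*
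$$
(x,y)=\Bigl(1-\frac{\tau}{\tau^{\max}},\,1-\frac{\rho_S}{\rho_S^{\max}}\Bigr)
\qquad\text{or}\qquad
(x,y)=\Bigl(1-\frac{\tau}{\tau^{\min}},\,1-\frac{\rho_S}{\rho_S^{\min}}\Bigr).
\tag{1}
$$
Replacing $Y$ by $-Y$ exchanges the two versions, so our theorems apply to either one.

For continuous margins, the inequalities of Durbin and Stuart and of Daniels give
$$
\tfrac12x^2\le y\le\tfrac32x. \tag{2}
$$
The right-hand side is attained for every $x\in[0,1]$, and the left-hand side at $x=2/n$, $n\ge2$ (see Schreyer et al., 2017).

Breaking ties at random preserves $\tau$ and $\rho_S$, so the unscaled pair always lies in the continuous region. This does not control the deficits. In the extremal case below, $(\tau^{\min},\rho_S^{\min})=(-\frac12,-\frac34)$ is an interior point of that region.

## 3. Inequalities and their attainability

### 3.1. Inequalities for arbitrary margins

Let $\mu_1=\sup_tP(X=t)$ and $\mu_2=\sup_tP(Y=t)$, and put
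$$
\omega=\min\Bigl\{1,\frac{4\mu_1\mu_2}{\mu_1+\mu_2}\Bigr\},
$$
with $\omega=0$ if $\mu_1=\mu_2=0$.

**Theorem 1.** *For every pair with non-degenerate margins, the relative deficits satisfy*
$$
y\le\sqrt{\frac{\omega x}{6}}+6x\le\sqrt{\frac x6}+6x \tag{3}
$$
*and*
$$
x\le2y+2\sqrt{(2+x)y}. \tag{4}
$$
*In particular, $x^2/16\le y\le\sqrt{x/6}+6x$ whenever $x\le1$.*

*Proof.* See Section S.2. ∎

Thus one rescaled coefficient tends to one if and only if the other does, uniformly in the margins. The equality cases in (2) show that the exponent 2 in the lower estimate is optimal. We do not claim that the constants $1/16$ and $6$ are optimal.

### 3.2. The extremal curve

The square root in (3) is needed on the line $p_1+p_2=1$. This is the line that separates the two cases of the lower bound in Proposition 1 of Arends et al. (2025a).

**Proposition 1.** *Let $p_1,p_2>0$ with $p_1+p_2=1$, and let $0\le\varepsilon\le\min\{p_1,p_2\}$. There is a non-negative pair, whose margins have masses $p_1,p_2$ at zero and no other atoms, with deficits from the lower bounds*
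$$
x=\frac{3\varepsilon^2}{2p_1p_2},\qquad
y=\sqrt{\frac{\omega x}{6}}\Bigl(1+\frac{4x}9\Bigr)+\frac{2x}3,\qquad\text{where }\omega=4p_1p_2 .
$$
*This point is also a limit of the deficits of pairs with zero-inflated Poisson margins and the same $p_1,p_2$.*

Hence $y/x$ is unbounded over zero-inflated count data. Moreover, the coefficient $\sqrt{\omega/6}$ in (3) cannot be lowered for any $\mu_1,\mu_2>0$ with $\mu_1+\mu_2=1$, whatever constant replaces the 6 in the linear term.

Our second theorem shows that, near the bounds, the case $p_1=p_2=\frac12$ is exactly extremal.

**Theorem 2.** *There is an absolute constant $x_0>0$ such that, for $0\le x<x_0$, the largest value of $y$ over all pairs with non-degenerate margins and Kendall deficit $x$ is*
$$
B(x)=\sqrt{\frac x6}\Bigl(1+\frac{4x}{9}\Bigr)+\frac{2x}{3}.
$$

The proof gives only a very small $x_0$, and we do not compute it. Some restriction on $x$ is necessary, since continuous pairs attain $3x/2$, which exceeds $B(x)$ for $0.311\le x\le1$.

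## 4. Illustration

Suppose that Kendall's tau equals 99% of its lower bound. For continuous margins, (2) forces Spearman's rho to reach at least 98.5% of its own lower bound. For the pair in Proposition 1 with $p_1=p_2=\frac12$, it reaches only $1-B(0.01)\approx95.2\%$.

Large ratios $y/x$ already occur at moderate Poisson rates. Let both margins be zero-inflated Poisson with rate $\lambda>\log2$ and total mass $\frac12$ at zero, and put
$$
\varepsilon=P(X=1)=\frac{\lambda}{2(e^\lambda-1)}.
$$
In the countermonotone pair, move the masses at $(1,0)$ and $(0,1)$ to $(0,0)$ and $(1,1)$. The margins are unchanged. Counting as in Section S.3 gives $\tau=-\frac12+4\varepsilon^2$ and $\rho_S=-\frac34+\frac34\varepsilon(1+2\varepsilon)^2$. Therefore
$$
x=8\varepsilon^2,\qquad y=\varepsilon(1+2\varepsilon)^2,\qquad \frac yx>\frac{e^\lambda-1}{4\lambda}.
$$
At $\lambda=8$ both deficits are small, but their ratio exceeds 93.

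Both theorems also apply to empirical distributions. They therefore hold for the plug-in estimates from any sample with two non-constant columns, with the bounds computed by sorting the columns in the same or in opposite order.

## 5. Conclusion

Dividing by the attainable bounds restores the range $[-1,1]$, but it does not restore the continuous relationship between Kendall's tau and Spearman's rho. Near the bounds, Daniels' line is replaced by the curve $B$, which has a vertical tangent and is attained under zero inflation. It remains open how far $B$ stays extremal, and what replaces it afterwards. We also do not know whether the Durbin–Stuart inequality $y\ge x^2/2$ holds for all margins when $x\le1$.

---

# Supplementary material

The proofs compare the joint distribution, cell by cell, with the comonotone one. Two ingredients are classical: the four-corner formula for concordance (Hoeffding, 1948; Mesfioui and Tajar, 2005), and Daniels' (1950) expression of $3\tau-2\rho_S$ through cyclic orders. We rederive both in the form needed.

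## S.1. Preliminary results

### S.1.1. Reduction to finite tables

By reflection, it suffices to treat the deficits from the upper bounds. Apply the map
$$
t\mapsto\max\{-n,\min\{n,2^{-n}\lfloor2^nt\rfloor\}\}
$$
to both variables. It preserves comonotonicity, and it preserves the sign of any given difference once $n$ is large. By dominated convergence, both coefficients and both bounds converge to their original values. So do the masses of the largest atoms, and hence $\omega$. It is therefore enough to prove (3), (4) and the inequality $y\le B(x)$ on $[0,x_0)$ for finitely supported pairs.

Label the values of each variable $1,2,\dots$ in increasing order. Denote their probabilities by $f_i,g_j>0$ and the cumulative sums by $F_i,G_j$, with $F_0=G_0=0$. Put $I_i=(F_{i-1},F_i]$ and $J_j=(G_{j-1},G_j]$. For a *cell* $c=(i,j)$, let
$$
h_c=P(X=i,Y=j),\qquad m_c=|I_i\cap J_j|.
$$
The table $m$ is the comonotone distribution. If $m_c>0$, we call $c$ a *tile* and identify it with the interval $I_i\cap J_j$. Write $\tau_M,\rho_M$ for the upper bounds, and set
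$$
T=\tau_M-\tau=x\tau_M,\qquad S=\rho_M-\rho_S=y\rho_M .
$$

For $k,l\ge0$, define $\Delta(k,l)=\min\{F_k,G_l\}-P(X\le k,Y\le l)$. The *quadrants* at $(k,l)$ are $\mathrm{NW}=\{(i,j):i\le k,\ j>l\}$ and $\mathrm{SE}=\{(i,j):i>k,\ j\le l\}$. We have
$$
\Delta(k,l)=h(\mathrm{NW})-(F_k-G_l)_+=h(\mathrm{SE})-(G_l-F_k)_+=\min\{h(\mathrm{NW}),h(\mathrm{SE})\}. \tag{S.1}
$$
Put $\Delta_c(k,l)=(h_c-(F_k-G_l)_+)_+$ for $c\in\mathrm{NW}$, and $\Delta_c(k,l)=(h_c-(G_l-F_k)_+)_+$ for $c\in\mathrm{SE}$. For $a\ge0$, the function $t\mapsto(t-a)_+$ is superadditive on $[0,\infty)$. Hence
$$
\sum_{c\in\mathrm{NW}}\Delta_c(k,l)\le\Delta(k,l),\qquad\sum_{c\in\mathrm{SE}}\Delta_c(k,l)\le\Delta(k,l). \tag{S.2}
$$

Let $\sigma_{ij}=\Delta(i,j)+\Delta(i-1,j-1)+\Delta(i,j-1)+\Delta(i-1,j)$ be the sum over the four *corners* of the cell $(i,j)$. Consider the symmetric bilinear form
$$
Q(h,h')=\sum h_{kl}h'_{ij}\operatorname{sgn}(i-k)\operatorname{sgn}(j-l).
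$$
We have $\operatorname{sgn}(i-k)=\mathbf 1(k\le i)+\mathbf 1(k\le i-1)-1$, and $m-h$ has zero margins. Therefore $Q(m-h,h')=\sum_ch'_c\sigma_c$. Since $\tau=Q(h,h)$ and $\rho_S=3Q(h,f\otimes g)$, this gives
$$
T=\sum_c(h_c+m_c)\sigma_c,\qquad S=3\sum_{i,j}f_ig_j\sigma_{ij}. \tag{S.3}
$$

Call two observations *untied* if they differ in both coordinates. Under $h$, this has probability $1-\sum f_i^2-\sum g_j^2+\sum h_c^2=\tau+2D$, where $D$ is the probability of discordance. Under $m$ there is no discordance, so
$$
T=2D+\sum_c(m_c^2-h_c^2). \tag{S.4}
$$

### S.1.2. Surplus cells and their arms

Let $\mathcal C$ be the set of *surplus cells*, those with $e_c:=h_c-m_c>0$. For $c=(i,j)\in\mathcal C$, neither of $I_i,J_j$ contains the other. Thus $I_i\setminus J_j$ and $J_j\setminus I_i$ are disjoint intervals. Each has length at least $e_c$ and is a union of tiles. We call them the *arms* of $c$, and write $\alpha_c$ for the length of the left arm and $\beta_c$ for the length of the right arm. Note that $\alpha_c+\beta_c+m_c\le1$.

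If the left arm is $I_i\setminus J_j$, then $m_c=(F_i-G_{j-1})_+$, so $e_c=\Delta_c(i,j-1)$. Otherwise $e_c=\Delta_c(i-1,j)$. In both cases,
$$
e_c\le\Delta(i,j-1)+\Delta(i-1,j)\le\sigma_c. \tag{S.5}
$$

The *inner end* of an arm is its endpoint nearest to the other arm. The tile at its opposite end is *outermost*. Suppose that a tile $b$ in an arm of $c$ occupies the distances from $t_0$ to $t_1$ from the inner end. Define
$$
u_{cb}=(e_c-t_0)_+,\qquad v_{cb}=(e_c-t_1)_+ .
$$
For an outermost tile $v_{cb}=0$. We denote the corresponding value of $u_{cb}$ by $d_c$ for the left arm and by $d_c'$ for the right arm. For each arm, telescoping and the bound $u_{cb}-v_{cb}\le\min\{m_b,e_c\}$ give
$$
\sum_{b\text{ in the arm}}(u_{cb}^2-v_{cb}^2)=e_c^2,\qquad
u_{cb}^2-v_{cb}^2\le\min\{m_b,e_c\}(u_{cb}+v_{cb}). \tag{S.6}
$$

Given a tile $b=(i,j)$, the surplus cells with an arm containing $b$ form four families.

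| Family | Cells $c$ | Arm | Quadrant | First corner | Second corner | $b$ is not outermost iff |
|---|---|---|---|---|---|---|
| 1 | $(i,l)$, $l>j$ | left | NW | $(i,j)$ | $(i,j-1)$ | $F_{i-1}<G_{j-1}$ |
| 2 | $(k,j)$, $k>i$ | left | SE | $(i,j)$ | $(i-1,j)$ | $G_{j-1}<F_{i-1}$ |
| 3 | $(k,j)$, $k<i$ | right | NW | $(i-1,j-1)$ | $(i,j-1)$ | $F_i<G_j$ |
| 4 | $(i,l)$, $l<j$ | right | SE | $(i-1,j-1)$ | $(i-1,j)$ | $G_j<F_i$ |

In each line, $c$ lies in the stated quadrant at both listed corners.

**Lemma 1.**

1. *If $b$ is a tile in an arm of $c$, then $u_{cb}+v_{cb}\le\sigma_b$.*
2. *For a fixed tile $b$, the sum of $u_{cb}$ over one family is at most the value of $\Delta$ at the first corner of that family.*
3. *$T\ge\sum_{c\in\mathcal C}(3e_c^2-d_c^2-d_c'^2)$.*

*Proof.* We claim that $u_{cb}$ equals $\Delta_c$ at the first corner and that, if $b$ is not outermost, $v_{cb}$ equals $\Delta_c$ at the second corner.

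In family 1, the inner end is $F_i-m_c$. Hence $t_0=(F_i-G_j)_+-m_c$ and, if $b$ is not outermost, $t_1=F_i-G_{j-1}-m_c$. In family 3, the inner end is $G_{j-1}+m_c$. Hence $t_0=(F_{i-1}-G_{j-1})_+-m_c$ and, if $b$ is not outermost, again $t_1=F_i-G_{j-1}-m_c$. The claim follows for these families from $e_c+m_c=h_c$. Families 2 and 4 follow by exchanging $X$ and $Y$. Together with (S.2), this proves parts 1 and 2.

For part 3, fix $b$ and keep only the cells for which $b$ is not outermost. By the last column of the table, families 1 and 2 cannot both remain, and neither can families 3 and 4. So the remaining cells that use any given corner of $b$ lie in a single quadrant at that corner. By (S.2), their values $u_{cb}+v_{cb}$ sum to at most $\sigma_b$. Multiplying by $m_b$, summing over $b$ and using (S.6), we obtain
$$
\sum_bm_b\sigma_b\ge\sum_{c\in\mathcal C}(2e_c^2-d_c^2-d_c'^2).
$$
Also $\sum_ch_c\sigma_c\ge\sum_{\mathcal C}e_c^2$ by (S.5). Adding the two inequalities and using (S.3) proves part 3. ∎

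### S.1.3. Two estimates based on triples

**Lemma 2.** *We have $S\le\frac32T+\sum_{c\in\mathcal C}\theta_c$, where*
$$
\theta_c=3\alpha_c\beta_ce_c+3m_ce_c+\bigl(\tfrac32-3\alpha_c-3\beta_c\bigr)e_c^2+2e_c^3
\;\le\;3\alpha_c\beta_ce_c+\tfrac32(h_c+m_c)e_c .
$$

*Proof.* Let $C_X=\operatorname{sgn}(X_1-X_2)+\operatorname{sgn}(X_2-X_3)+\operatorname{sgn}(X_3-X_1)$, and define $C_Y$ likewise. Expanding the product gives $E[C_XC_Y]=3\tau-2\rho_S$. Moreover, $C_X=\pm1$ if the three values are distinct, and $C_X=0$ otherwise. Let $N(h)$ be the probability that three observations are pairwise untied. Then
$$
3\tau-2\rho_S\le N(h),\qquad3\tau_M-2\rho_M=N(m), \tag{S.7}
$$
so $2S-3T\le N(h)-N(m)$.

The indicator that $X_1,X_2,X_3$ are distinct is
$$
1-\sum_{k<l}\mathbf 1(X_k=X_l)+2\cdot\mathbf 1(X_1=X_2=X_3).
$$
Multiply it by the corresponding expression for $Y$ and take expectations. Up to a term that depends only on the margins, $N(h)$ equals $\sum_{i,j}\varphi_{ij}(h_{ij})$, where
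$$
\varphi_{ij}(t)=6f_ig_jt+(3-6f_i-6g_j)t^2+4t^3 .
$$
The derivative is
$$
\varphi_{ij}'(t)=6\bigl[(f_i-t)(g_j-t)+t(1-f_i-g_j+t)\bigr].
$$
It is non-negative on $[(f_i+g_j-1)_+,\min\{f_i,g_j\}]$, which contains $h_{ij}$ and $m_{ij}$. Hence only surplus cells can contribute positively to $N(h)-N(m)$. For such a cell, dropping subscripts,
$$
\tfrac12\bigl(\varphi(h)-\varphi(m)\bigr)=3\int_0^e\bigl[\alpha\beta+m(1-\alpha-\beta-m)+(1-2\alpha-2\beta)s+2s^2\bigr]ds\le\theta .
$$
The stated upper estimate for $\theta_c$ follows from $e_c\le\alpha_c$. ∎

**Lemma 3.** *We have $\tau_M\le\rho_M\le\frac32\tau_M$. Further, for each $c$ in a subset of $\mathcal C$, let $A_c$ and $A_c'$ be subintervals of its left and right arms, with lengths $a_c$ and $a_c'$. Suppose that the rectangles $A_c\times A'_c$ are pairwise disjoint, and put $W=\sum_ca_ca_c'(a_c+a_c')$. Then*
$$
\tau_M\ge2\sum_ca_ca_c',\qquad\rho_M\ge\tau_M+W,\qquad\rho_M^2\ge\tfrac92\tau_MW .
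$$

*Proof.* Generate comonotone observations by drawing uniform points of $(0,1]$ and recording their tiles. Two points in the same arm of a cell are tied, and two points in its opposite arms are untied. Since $\tau_M$ is the probability that two points are untied, the first displayed inequality follows.

Let $n$ be the number of untied pairs among three independent points. Then $3\tau_M=En$, and $2\rho_M=En-P(n=3)$ by (S.7). Thus $\rho_M\le\frac32\tau_M$, and
$$
\rho_M-\tau_M=\tfrac16P(n=1)+\tfrac13P(n=2)\ge0.
$$
Consider the event that two of the points lie in one of $A_c,A_c'$ and the third lies in the other. It has probability $3a_ca_c'(a_c+a_c')$ and implies $n=2$. These events are disjoint for different $c$, because each untied pair, written in increasing order, lies in $A_c\times A_c'$. Hence $\rho_M\ge\tau_M+W$.

Finally, $\tau_M\ge2W$, so $(\tau_M+W)^2-\frac92\tau_MW=(\tau_M-2W)(\tau_M-\frac12W)\ge0$. ∎

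## S.2. Proof of Theorem 1

### S.2.1. Upper bound

The main term in Lemma 2 is $\sum\alpha_c\beta_ce_c$. We first reduce the surpluses so that Lemma 1 applies, and then shorten the arms so that Lemma 3 applies. Both steps cost only a multiple of $T$. In this subsection, sums over $c$ run over $\mathcal C$, which we may assume non-empty.

Put $K=\sum_{i,j}m_{ij}[\Delta(i,j)+\Delta(i-1,j-1)]$. By (S.3) and (S.5),
$$
K+\sum_c(h_c+m_c)e_c\le T. \tag{S.8}
$$

*Reducing the surpluses.* Let $\hat e_c=e_c-\frac14(d_c+d_c')$. Since $0\le d_c,d_c'\le e_c$, we have $\hat e_c\ge0$ and
$$
3\hat e_c^2=3e_c^2-\tfrac32e_c(d_c+d_c')+\tfrac3{16}(d_c+d_c')^2\le3e_c^2-d_c^2-d_c'^2 .
$$
Lemma 1(3) therefore gives
$$
3\sum_c\hat e_c^2\le T. \tag{S.9}
$$

If $b$ is the outermost tile of the left arm of $c$, then $\alpha_c=t_0+m_b$ and $t_0d_c=t_0(e_c-t_0)_+\le e_c^2/4$. Hence
$$
\alpha_c\beta_cd_c\le\tfrac14\beta_ce_c^2+m_bu_{cb}.
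$$
The analogous estimate holds for the right arm. By Lemma 1(2), the terms $m_bu_{cb}$ sum to at most $2K$ over all tiles and all four families. Consequently,
$$
\sum_c\alpha_c\beta_c(e_c-\hat e_c)\le\tfrac1{16}\sum_ce_c^2+\tfrac12K. \tag{S.10}
$$

*Shortening the left arms.* Consider each tile $b=(i,j)$. If $F_i\le G_j$, delete $b$ from the left arms of its family 1. Otherwise, delete it from the left arms of its family 2. In either case, $b$ is the tile at the inner end of each affected arm, so $u_{cb}=e_c$. Let $\hat\alpha_c$ be the remaining length of the left arm of $c$. Lemma 1(2) gives
$$
\sum_c(\alpha_c-\hat\alpha_c)\beta_c\hat e_c\le K. \tag{S.11}
$$

If two shortened left arms share a tile, their cells belong to the same family of that tile. Their right arms then lie in different intervals $J_l$, or in different intervals $I_k$, and so are disjoint. Lemma 3 thus applies to the shortened left arms and the full right arms. Set
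$$
\hat\omega=\max_c\frac{4\hat\alpha_c\beta_c}{\hat\alpha_c+\beta_c}.
$$
The function $4st/(s+t)$ is symmetric, non-decreasing in each argument and at most $s+t$. Hence $\hat\omega\le\omega$. By Lemma 3,
$$
\sum_c(\hat\alpha_c\beta_c)^2\le\frac{\hat\omega}4W\le\frac{\hat\omega\rho_M^2}{18\tau_M}. \tag{S.12}
$$

*Combining the estimates.* Lemma 2, (S.10) and (S.11) give
$$
S\le\tfrac32T+\tfrac32\sum_c(h_c+m_c)e_c+\tfrac3{16}\sum_ce_c^2+\tfrac92K+3\sum_c\hat\alpha_c\beta_c\hat e_c .
$$
Using $e_c\le h_c$ and (S.8), we obtain
$$
S\le6T+3\sum_c\hat\alpha_c\beta_c\hat e_c. \tag{S.13}
$$
By the Cauchy–Schwarz inequality, (S.9) and (S.12), the last term is at most $\rho_M\sqrt{\hat\omega x/6}$. Since $T\le x\rho_M$, it follows that
$$
y\le6x+\sqrt{\hat\omega x/6}. \tag{S.14}
$$
This proves (3).

### S.2.2. Lower bound

Put $V_i=\sum_jg_j\sigma_{ij}$, so that $\sum_if_iV_i=S/3$. Let $\psi_i$ be the piecewise linear function on $[0,1]$ with $\psi_i(G_j)=\Delta(i-1,j)+\Delta(i,j)$. It is non-negative and vanishes at both ends. Its slopes lie in $[-2,2]$, because $|\Delta(k,j)-\Delta(k,j-1)|\le g_j$.

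The integral of $\psi_i$ is $V_i/2$, and its value at the midpoint of $J_j$ is $\sigma_{ij}/2$. Its graph therefore lies above a triangle of area $\sigma_{ij}^2/8$. Thus $\sigma_{ij}^2\le4V_i$.

Let $q$ be either of the tables $h$ and $m$, and put $n_{ij}=1-f_i-g_j+q_{ij}\in[0,1]$. Then $\nu_q=\sum q_{ij}n_{ij}$ is the probability that two observations from $q$ are untied. We have $1\le f_i+g_j+n_{ij}$ and $q_{ij}\le\min\{f_i,g_j\}$. By the Cauchy–Schwarz inequality,
$$
\sum q_{ij}\sigma_{ij}\le2\sum f_ig_j\sigma_{ij}+\Bigl(\nu_q\sum q_{ij}\sigma_{ij}^2\Bigr)^{1/2}\le\tfrac23S+\bigl(\tfrac43\nu_qS\bigr)^{1/2}.
$$
Here $\nu_m=\tau_M$, and $\nu_h=\tau_M+\sum(h_{ij}^2-m_{ij}^2)\le\tau_M+T$ by (S.8). Adding the estimates for $h$ and $m$ yields
$$
T\le\tfrac43S+\bigl(\tfrac83(2\tau_M+T)S\bigr)^{1/2}.
$$
Substituting $T=x\tau_M$ and $S\le\frac32y\tau_M$ gives (4).

Finally, if $0<x\le1$ and $y<x^2/16$, then (4) would give $x<(\frac18+\frac{\sqrt3}2)x$, which is false. ∎

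## S.3. Proof of Proposition 1

Let $U$ be uniform on $(0,1)$, and define
$$
V=\begin{cases}1-\varepsilon-U,&p_1-\varepsilon<U\le p_1,\\ 1+\varepsilon-U,&p_1<U<p_1+\varepsilon,\\ 1-U,&\text{otherwise.}\end{cases}
$$
Then $V$ is uniform. Put $X=(U-p_1)_+$ and $Y=(V-p_2)_+$. The margins do not depend on $\varepsilon$, and $\varepsilon=0$ gives the countermonotone pair. The distribution has four parts:

- $X=Y=0$, with probability $\varepsilon$;
- $X,Y>0$ and $X+Y=\varepsilon$, with probability $\varepsilon$;
- $X=0$ and $Y\ge\varepsilon$, with probability $p_1-\varepsilon$;
- $Y=0$ and $X\ge\varepsilon$, with probability $p_2-\varepsilon$.

Concordance occurs only between the first two parts. Counting the discordant pairs as well, we get
$$
\tau=2\varepsilon^2-\bigl[2(p_1-\varepsilon)(p_2-\varepsilon)+2\varepsilon(1-2\varepsilon)+\varepsilon^2\bigr]=-2p_1p_2+3\varepsilon^2 .
$$
The mid-rank of $X$ minus $p_1/2$ equals $(p_1/2+X)\mathbf 1(X>0)$ and has mean $p_2/2$. The same holds for $Y$ with the indices exchanged. Hence
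$$
\rho_S=12\int_0^\varepsilon\Bigl(\frac{p_1}2+t\Bigr)\Bigl(\frac{p_2}2+\varepsilon-t\Bigr)dt-3p_1p_2
=-3p_1p_2+3p_1p_2\varepsilon+3\varepsilon^2+2\varepsilon^3 .
$$
Therefore $x=3\varepsilon^2/(2p_1p_2)$ and $y=\varepsilon(1+4x/9)+2x/3$, with $\varepsilon=\sqrt{4p_1p_2x/6}$.

For the count version, apply to $U$ and $V$ the quantile functions of the zero-inflated Poisson laws with rate $\lambda$ and total zero masses $p_1$ and $p_2$. These laws exist for large $\lambda$, and their largest masses away from zero tend to $0$ as $\lambda\to\infty$. The signs in the definitions of $\tau$ and $\rho_S$ thus converge almost surely to those of the pair above. Dominated convergence, applied at the given $\varepsilon$ and at $\varepsilon=0$, completes the proof. ∎

## S.4. Proof of Theorem 2

Proposition 1 with $p_1=p_2=\frac12$ attains $B(x)$. Suppose that the inequality $y\le B(x)$ fails for arbitrarily small $x$. By Section S.1.1, there is then a sequence of finite tables with $x\to0$ and $y>B(x)$. By (3), these tables have $x>0$. All limits below refer to this sequence, and we discard finitely many terms when needed. Put
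$$
\delta=\sqrt{x/6},\qquad\varepsilon=\sqrt{T/3}=\delta\sqrt{2\tau_M}.
$$

### S.4.1. One cell dominates

Since $y>\delta$, inequality (S.14) forces $\hat\omega\to1$. Let $c=(i,j)$ attain the maximum that defines $\hat\omega$, and abbreviate $\alpha_c,\beta_c,e_c$ to $\alpha,\beta,e$. We have $\hat\alpha_c\le\alpha\le1-\beta$, and
$$
\frac{4st}{s+t}=s+t-\frac{(s-t)^2}{s+t}.
$$
It follows that $\hat\alpha_c$, $\alpha$ and $\beta$ all tend to $\frac12$. In particular, $\eta:=1-\alpha-\beta\ge0$ tends to $0$. Exchanging $X$ and $Y$ if necessary, assume that the left arm of $c$ is $I_i\setminus J_j$.

Two points in the same arm are tied. Together with Lemma 3, this gives
$$
2\sum_{c'\in\mathcal C}\hat\alpha_{c'}\beta_{c'}\le\tau_M\le1-\alpha^2-\beta^2,\qquad
\tau_M+\alpha\beta(1-\eta)\le\rho_M\le\tfrac32\tau_M. \tag{S.15}
$$
Write $\sum'$ for a sum over $c'\in\mathcal C\setminus\{c\}$. By (S.15),
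$$
\tau_M\to\tfrac12,\qquad\rho_M\to\tfrac34,\qquad\varepsilon/\delta\to1,\qquad{\sum}'\hat\alpha_{c'}\beta_{c'}\to0.
$$
Each $\hat e_{c'}$ is at most $\varepsilon$ by (S.9). So (S.13) gives $\rho_M\delta<S\le3\alpha\beta e+o(\varepsilon)$, and therefore $e\ge(1-o(1))\varepsilon$.

Let $R=T-3e^2$, and let $\mathcal A$ be the set of tiles in the two arms of $c$. By (S.6) and Lemma 1(1),
$$
2e^2\le\sum_{b\in\mathcal A}\min\{m_b,e\}\sigma_b .
$$
Combining this with (S.3), (S.5) and $h_ce=e^2+m_ce$, we obtain
$$
R\ge m_ce+{\sum}'h_{c'}e_{c'}+\sum_{b\in\mathcal A}(m_b-e)_+\sigma_b. \tag{S.16}
$$
Thus $R\ge0$, $e\le\varepsilon$ and $R=o(\varepsilon^2)$. In particular,
$$
e_{c'}\le\sqrt R\le e\qquad\text{for all }c'\in\mathcal C\setminus\{c\}. \tag{S.17}
$$

We also need to control the cells that lose mass. By (S.1), the SE quadrant at $(i,j-1)$ has mass at least $\Delta(i,j-1)\ge e$. All its cells are discordant with $c$, so $D\ge2h_ce$. Next, $h_c^2-m_c^2=2h_ce-e^2$, and $\sum'(h_{c'}^2-m_{c'}^2)\le2R$ by (S.16). Hence (S.4) gives
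$$
T\ge2h_ce+e^2-2R+\sum_b(m_b^2-h_b^2)_+ .
$$
Since $h_c\ge e$, we conclude that
$$
\sum_b(m_b^2-h_b^2)_+\le3R. \tag{S.18}
$$

### S.4.2. The remaining cells

We show that
$$
{\sum}'\alpha_{c'}\beta_{c'}e_{c'}\le2\eta\sqrt R+4R+\eta e^2. \tag{S.19}
$$
Put $z_k=|I_k\setminus(I_i\cup J_j)|$ and $z_l'=|J_l\setminus(I_i\cup J_j)|$. Each of these sequences sums to at most $\eta$.

Let $c'=(k,l)\ne c$ be a surplus cell. If $k=i$, then $\alpha_{c'}\beta_{c'}\le f_kz_l'$. If $l=j$, then $\alpha_{c'}\beta_{c'}\le z_kg_l$. Otherwise $f_k=m_{kj}+z_k$ and $g_l=m_{il}+z_l'$, so
$$
\alpha_{c'}\beta_{c'}\le f_kg_l\le f_kz_l'+z_kg_l+m_{kj}m_{il}.
$$
In this last case, $m_{kj}m_{il}=0$ unless $k>i$ and $l<j$.

By (S.17), the terms $f_kz'_l$ and $z_kg_l$ contribute at most $2\eta\sqrt R$ to the left-hand side of (S.19). It remains to bound $\sum m_{kj}m_{il}e_{kl}$ over the surplus cells with $k>i$ and $l<j$. We use
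$$
m_{kj}m_{il}\le m_{kj}(m_{il}-e)_++m_{il}(m_{kj}-e)_++e\min\{m_{il},e\}. \tag{S.20}
$$

At each of the corners $(i,l)$ and $(k-1,j-1)$, the cell $c$ lies in NW and the cell $(k,l)$ lies in SE. By (S.1) and (S.17), both $\sigma_{il}$ and $\sigma_{kj}$ are therefore at least $\min\{h_c,h_{kl}\}\ge e_{kl}$. The first two terms of (S.20) thus contribute at most
$$
\sum_{l<j}(m_{il}-e)_+\sigma_{il}+\sum_{k>i}(m_{kj}-e)_+\sigma_{kj},
$$
which is at most $R$ by (S.16).

For the third term, note that $\sum_{k>i}h_{kl}\le g_l-h_{il}=m_{il}-h_{il}+z_l'$. By (S.18), its contribution is at most
$$
e\sum_{l<j}\bigl[(m_{il}^2-h_{il}^2)_++ez_l'\bigr]\le3R+\eta e^2 .
$$
This proves (S.19).

### S.4.3. Completion of the proof

Apply Lemma 2 with the exact expression for $\theta_c$, and with $\theta_{c'}\le3\alpha_{c'}\beta_{c'}e_{c'}+3h_{c'}e_{c'}$ for the other cells. Substituting $T=3e^2+R$ and using (S.16) and (S.19), we find
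$$
S\le3\alpha\beta e+3e^2+2e^3+6\eta e^2+6\eta\sqrt R+17R .
$$
Now $\varepsilon-e=R/(3(\varepsilon+e))\ge R/(6\varepsilon)$. Eventually $\alpha\beta\ge\frac15$ and $\varepsilon\le\frac1{340}$, and then
$$
3\alpha\beta e\le3\alpha\beta\varepsilon-\frac R{10\varepsilon},\qquad
6\eta\sqrt R\le\frac R{20\varepsilon}+180\eta^2\varepsilon,\qquad
17R\le\frac R{20\varepsilon}.
$$
Consequently,
$$
S\le3\alpha\beta\varepsilon+3\varepsilon^2+2\varepsilon^3+\eta\varepsilon(6\varepsilon+180\eta). \tag{S.21}
$$

We divide by $\rho_M$. Lemma 3, applied to the two full arms of $c$, gives $\rho_M^2\ge\frac92\tau_M\alpha\beta(1-\eta)$. Since $4\alpha\beta\le(1-\eta)^2$,
$$
\frac{3\alpha\beta\varepsilon}{\rho_M}\le\delta\sqrt{\frac{4\alpha\beta}{1-\eta}}\le\delta\sqrt{1-\eta}\le\delta-\tfrac12\eta\delta .
$$
By (S.15), $\tau_M\le2\alpha\beta+2\eta\le\frac12+2\eta$. It follows that $\varepsilon\le\delta(1+2\eta)$ and $\rho_M\ge\frac32\tau_M-\frac54\eta$. Therefore
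$$
\frac{3\varepsilon^2+2\varepsilon^3}{\rho_M}=x\,\frac{\tau_M}{\rho_M}\Bigl(1+\frac{2\varepsilon}3\Bigr)\le\frac{2x}3\Bigl(1+\frac{2\delta}3\Bigr)+O(\eta\delta^2).
$$
Since $B(x)=\delta+\frac{2x}3(1+\frac{2\delta}3)$, inequality (S.21) becomes
$$
y\le B(x)-\eta\delta\bigl(\tfrac12-O(\delta+\eta)\bigr).
$$
As $\eta\ge0$ and $\delta,\eta\to0$, the right-hand side is eventually at most $B(x)$. This contradicts $y>B(x)$. ∎
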